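# A short proof of the bias reduction in double-smoothing local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-smoothing estimator of He and Huang (2009) averages the values that neighboring local lines take at a target point. Its conditional bias is of order $h^4$ and its conditional variance of order $(nh)^{-1}$, where $h$ is the bandwidth. We give a short proof, with the constants, at a fixed interior point. We assume compactly supported symmetric weights with equal second moments, a bounded first-step kernel that is bounded away from zero on some interval, a $C^4$ regression function, a positive $C^2$ design density and a continuous variance function. When the two weights coincide, the bias comes from one three-term Taylor expansion of the least squares residual, and the normal equations remove two of the three terms. For $h\to0$ and $nh\to\infty$, the random design adds $O_p\{h^2(nh)^{-1/2}\}$ to the conditional bias. This order is exact where the regression function has nonzero curvature.

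*Keywords:* Asymptotic bias; Asymptotic variance; Local polynomial regression; Nonparametric regression; Normal equations

## 1. Introduction

Local linear regression is a standard way to estimate a regression function $m$ without specifying its form (Fan and Gijbels, 1996). It fits a line around each point and keeps the intercept, which has a bias of order $h^2$. He and Huang (2009) keep the whole of each line and average, with a second weight function, the values of nearby lines at the target point. Their Theorem 1 shows that this can lower the interior bias to order $h^4$ while the variance remains of order $(nh)^{-1}$.

The direct way to prove such a result is to expand the inverse of the local design matrix, obtain the bias of the intercept through order $h^4$ and that of the slope through order $h^3$, re-expand both about the target point, and integrate. Most of the terms produced then cancel. For equal weight functions, what remains is a multiple of $(fm'')''/f$, where $f$ is the design density.

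In this paper we obtain that expression without producing the terms that cancel. We regard the residual of the local fit, multiplied by $f$, as a function of the center of the fit. Its leading term is proportional to $fm''$, and the normal equations make the second smoothing act on it as a second derivative. A comparison of moments then covers unequal weight functions. The proof uses Taylor's formula, Cramer's rule and second-moment bounds, and quotes no asymptotic result on local regression.

Section 2 fixes notation and reviews related work. Section 3 states the theorem and two complements, and Section 4 contains a discussion. The theorem is proved in Appendix A. The complements, which that proof does not use, are proved in Appendix B.

## 2. Local linear regression

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=m(X)+\sigma(X)\varepsilon. \tag{1}$$

Here $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. Given a kernel $K$, the local line $\widehat\ell_t$ with center $t$ is the affine function $\ell$ that minimizes

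$$\sum_{i=1}^n\{Y_i-\ell(X_i)\}^2K\left(\frac{X_i-t}{h}\right). \tag{2}$$

The local linear estimator of $m(x)$ is $\widehat\ell_x(x)$.

Choi and Hall (1998) showed that a suitable convex combination of $\widehat\ell_t(x)$ over three symmetrically placed centers has bias of order $h^4$. Cheng et al. (2000) used the same device in density estimation. Huang and Chen (2008) arrived at a continuous average of local lines, evaluated at the design points, by integrating local sums of squares. Their Theorem 3 gives the bias and variance constants when $K$ is used in both steps. Huang and Chan (2014) derived equivalent kernels for this projection approach with polynomials of general degree.

## 3. The double-smoothing local linear estimator

Let $L$ be a probability distribution on the real line. The double-smoothing estimator is

$$\widehat m(x)=\int\widehat\ell_{x-hu}(x)\,L(du). \tag{3}$$

A density $L$ gives the estimator of He and Huang, and a three-point distribution gives that of Choi and Hall. A second bandwidth proportional to $h$ can be absorbed into $L$. Write

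$$\mu_j=\int w^jK(w)\,dw,\qquad \lambda_j=\int u^jL(du).$$

We fix $x$ and assume the following.

* **(C1)** Near $x$, $m$ has four and $f$ has two continuous derivatives. Also $f(x)>0$, and $\sigma^2$ is continuous at $x$.
* **(C2)** $K$ is a bounded symmetric density, $L$ is symmetric, and both are supported in some $[-A,A]$. The kernel $K$ is bounded away from zero on some interval.
* **(C3)** $h\to0$ and $nh\to\infty$ as $n\to\infty$.

The last part of (C2) holds whenever $K$ is continuous at one point where it is positive.

**Theorem 1.** *Under (C1)–(C3), $\widehat m(x)$ is well defined with probability tending to one, and the following hold.*

*(a) If $\lambda_2=\mu_2$, then*

$$\operatorname{bias}\{\widehat m(x)\mid X_1,\ldots,X_n\}=h^4B(x)+o(h^4)+O_p\{h^2(nh)^{-1/2}\}, \tag{4}$$

*where*

$$B(x)=\frac{\mu_2^2-\mu_4}{4}\,\frac{(fm'')''(x)}{f(x)}+\frac{\mu_4-\lambda_4}{8}\,m^{(4)}(x).$$

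*(b) For any value of $\lambda_2$,*

$$\operatorname{var}\{\widehat m(x)\mid X_1,\ldots,X_n\}=\frac{\sigma^2(x)}{nhf(x)}\int G^2(z)\,dz+o_p\{(nh)^{-1}\}, \tag{5}$$

*where*

$$G(z)=\int\left\{1+\frac{u(z+u)}{\mu_2}\right\}K(z+u)\,L(du).$$

By symmetry, $G=K*L-(K_1*L_1)/\mu_2$, where $K_1(u)=uK(u)$ and $L_1(du)=uL(du)$. When $L$ has density $K$,

$$B=\frac{\mu_2^2-\mu_4}{4}\left(m^{(4)}+2m^{(3)}\frac{f'}{f}+m''\frac{f''}{f}\right),$$

and both constants agree with (2.13) and (2.14) of Huang and Chen (2008).

The remainder in (4) is always $o_p\{h^4+(nh)^{-1/2}\}$, so it does not affect the leading terms of the mean square error. It is $o_p(h^4)$ when $nh^5\to\infty$, which includes the rate $h\asymp n^{-1/9}$ that balances (4) and (5). The next result accounts for the moment condition and for the random remainder.

**Proposition 2.** *Assume (C1)–(C3).*

*(a) For arbitrary $\lambda_2$, (4) holds after adding to its right side the term*

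$$(\mu_2-\lambda_2)\left[\frac{h^2}{2}m''(x)+h^4\left\{\gamma'(x)-\frac{\mu_2}{4}m^{(4)}(x)\right\}\right],$$

*where*

$$\gamma=\frac{\mu_4}{6\mu_2}m^{(3)}+\frac{\mu_4-\mu_2^2}{2\mu_2}\,\frac{m''f'}{f}.$$

*(b) If $\lambda_2=\mu_2$ and $m''(x)\ne0$, the random remainder in (4), as defined in (A.8) below, has a nondegenerate normal limit after division by $h^2(nh)^{-1/2}$. Hence the conditional bias equals $h^4B(x)+o_p(h^4)$ if and only if $nh^5\to\infty$.*

## 4. Discussion

The proof is short because the normal equations hold exactly, for every center and every small bandwidth, and can therefore be differentiated with respect to the center. As a result, the local fit has to be computed only at $h=0$, where it amounts to projecting $w^2$ onto the constant $\mu_2$. Terms such as $m''(f'/f)^2$, which occur in the $h^4$ bias of the individual lines and cancel in their average, never appear in Appendix A. The normal equations also center the random part of the conditional bias, so one variance bound disposes of it.

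The contribution of this paper is the argument in Sections A.1 and A.2. It was suggested by the projection view of Huang and Chen (2008). Centering at a best local approximation is a familiar device (see, for example, Hjort and Jones, 1996), and the variance calculation is the usual equivalent kernel argument (Fan and Gijbels, 1996).

Only Sections 1 and 2 of He and Huang (2009) were available to us. Theorem 1 is therefore formulated from their description of the result, and its constants were checked against Huang and Chen (2008). Together with Proposition 2, it gives the bias through order $h^4$ and the leading variance for every pair of weights satisfying (C2). The comparison in Section 1 is with the direct method of expansion, and is not a line-by-line comparison with the published proofs. Boundary points, which He and Huang treat separately, are not considered here.

## Appendix A. Proof of Theorem 1

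### A.1. The population lines

For $t$ near $x$, let $\ell_t$ be the affine function $\ell$ that minimizes

$$\int\{m(t+hw)-\ell(t+hw)\}^2f(t+hw)K(w)\,dw.$$

Taylor's formula gives

$$m(t+hw)=m(t)+hw\,m'(t)+h^2q_h(t,w),\qquad q_h(t,w)=w^2\int_0^1(1-s)\,m''(t+shw)\,ds.$$

Write the line in the corresponding form

$$\ell_t(t+hw)=m(t)+hw\,m'(t)+h^2\{a_h(t)+b_h(t)w\}. \tag{A.1}$$

The weighted residual $f\cdot(m-\ell_t)$ at the point $t+hw$ is then $h^2r_h(t,w)$, where

$$r_h(t,w)=f(t+hw)\{q_h(t,w)-a_h(t)-b_h(t)w\}.$$

The coefficients $a_h(t)$ and $b_h(t)$ solve the normal equations

$$\int r_h(t,w)K(w)\,dw=0,\qquad\int w\,r_h(t,w)K(w)\,dw=0. \tag{A.2}$$

This linear system also makes sense at $h=0$. There its matrix is $f(t)\operatorname{diag}(1,\mu_2)$ and $q_0=m''(t)w^2/2$, so $a_0=\mu_2m''/2$, $b_0=0$ and

$$r_0(t,w)=\tfrac12(fm'')(t)\,(w^2-\mu_2). \tag{A.3}$$

Consider the compact set $|t-x|\le\eta$, $0\le h\le\eta$, $|w|\le A$, with $\eta$ small. On it the system is nonsingular. By (C1), $f(t+hw)$ and $q_h(t,w)$, with their first two $t$-derivatives, are jointly continuous in $(t,h,w)$. By Cramer's rule the same holds for $a_h$, $b_h$ and $r_h$. We may therefore differentiate (A.2) in $t$, and the Taylor remainders below are uniform over $[-A,A]$.

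### A.2. The bias of their average

Evaluate the residual at $x$ by taking $t=x-hw$, and expand in the first argument only:

$$\begin{aligned}h^{-2}f(x)\{m(x)-\ell_{x-hw}(x)\}&=r_h(x-hw,w)\\&=r_h(x,w)-hw\,\partial_tr_h(x,w)+\tfrac12h^2w^2\,\partial_t^2r_0(x,w)+o(h^2).\end{aligned}$$

Integrate against $K$. The first term vanishes by the first equation in (A.2). The second vanishes by the $t$-derivative of the second equation. The third is given by (A.3). Hence

$$\int\ell_{x-hw}(x)K(w)\,dw-m(x)=h^4\,\frac{\mu_2^2-\mu_4}{4}\,\frac{(fm'')''(x)}{f(x)}+o(h^4). \tag{A.4}$$

To replace $K$ by $L$, put $t=x-hu$ and $w=u$ in (A.1). Expand $m$ to fourth order, $m'$ to third order, and $a_h,b_h$ to second order about $x$. Only $m$ and $m'$ contribute a term in $u^4$, with coefficients $1/24$ and $-1/6$. Thus

$$\ell_{x-hu}(x)=P_h(u)-\tfrac18h^4m^{(4)}(x)u^4+o(h^4), \tag{A.5}$$

where $P_h$ is a polynomial of degree at most three. If $\lambda_2=\mu_2$, then $P_h$ has the same integral against $L$ as against $K$. In that case (A.4) and (A.5) give

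$$\int\ell_{x-hu}(x)\,L(du)-m(x)=h^4B(x)+o(h^4). \tag{A.6}$$

### A.3. The design matrices

Throughout, $|u|\le A$, and $C$ denotes constants independent of $n$ and $u$. Put $Z_i=(X_i-x)/h$ and $p(w)=(1,w)^T$. Solving (2) gives

$$\widehat\ell_{x-hu}(x)=p(u)^TS_n(u)^{-1}\frac1{nh}\sum_iK(Z_i+u)\,p(Z_i+u)\,Y_i,$$

where

$$S_n(u)=\frac1{nh}\sum_iK(Z_i+u)\,p(Z_i+u)\,p(Z_i+u)^T.$$

For small $h$ and any bounded nonrandom $g$ vanishing outside $[-2A,2A]$,

$$E\Big\{\frac1{nh}\sum_ig(Z_i)\Big\}=\int g(z)f(x+hz)\,dz,\qquad\operatorname{var}\Big\{\frac1{nh}\sum_ig(Z_i)\Big\}\le\frac{C\sup g^2}{nh}. \tag{A.7}$$

Let $S=f(x)\operatorname{diag}(1,\mu_2)$ and $N_n=(nh)^{-1}\#\{i:|Z_i|\le2A\}$. By (A.7),

$$\sup_uE\|S_n(u)-S\|^2\to0,\qquad N_n=O_p(1).$$

We also need $\sup_u\|S_n(u)^{-1}\|=O_p(1)$. Choose $c,\delta>0$ such that $K\ge c$ on an interval $J$ of length $4\delta$. By (A.7), with probability tending to one, each of the finitely many cells $[k\delta,(k+1)\delta)\subset[-2A,2A]$, $k\in\mathbb Z$, contains at least $nh\delta f(x)/2$ of the $Z_i$. Every translate $J-u$ contains three consecutive cells. Use Lagrange's identity and keep only the pairs with one point in each of the two outer cells. This gives, for all $u$ simultaneously,

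$$\det S_n(u)=\frac1{(nh)^2}\sum_{i<j}K(Z_i+u)K(Z_j+u)(Z_i-Z_j)^2\ge\left\{\frac{c\,\delta^2f(x)}{2}\right\}^2.$$

The entries of $S_n(u)$ are bounded by $CN_n$, so the bound on the inverses follows. On the same event $\widehat m(x)$ is well defined.

### A.4. Conditional bias and variance

Least squares reproduces the line $\ell_{x-hu}$. Therefore

$$D_n:=E\{\widehat m(x)\mid X_1,\ldots,X_n\}-\int\ell_{x-hu}(x)\,L(du)=\int p(u)^TS_n(u)^{-1}\xi_n(u)\,L(du), \tag{A.8}$$

where

$$\xi_n(u)=\frac1{nh}\sum_iK(Z_i+u)\,p(Z_i+u)\,\{m(X_i)-\ell_{x-hu}(X_i)\}.$$

The normal equations (A.2) at $t=x-hu$ say that $E\xi_n(u)=0$. By (A.1), the expression in braces is uniformly $O(h^2)$ when $|Z_i+u|\le A$. Hence (A.7) gives

$$\sup_uE\|\xi_n(u)\|^2\le\frac{Ch^4}{nh}.$$

By Fubini's theorem and Markov's inequality,

$$|D_n|\le O_p(1)\int\|\xi_n(u)\|\,L(du)=O_p\{h^2(nh)^{-1/2}\}.$$

Together with (A.6), this proves (4).

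For the variance, write $\widehat m(x)=(nh)^{-1}\sum_iG_n(Z_i)Y_i$, where

$$G_n(z)=\int p(u)^TS_n(u)^{-1}p(z+u)K(z+u)\,L(du).$$

Replacing $S_n(u)$ by $S$ turns $G_n$ into the bounded function $G/f(x)$. Both functions vanish outside $[-2A,2A]$. Since $S_n^{-1}-S^{-1}=S_n^{-1}(S-S_n)S^{-1}$,

$$\sup_z\left|G_n(z)-\frac{G(z)}{f(x)}\right|\le O_p(1)\int\|S_n(u)-S\|\,L(du)=o_p(1).$$

By the continuity of $\sigma^2$ at $x$,

$$nh\operatorname{var}\{\widehat m(x)\mid X_1,\ldots,X_n\}=\frac1{nh}\sum_iG_n^2(Z_i)\sigma^2(X_i)=\frac{\sigma^2(x)}{f^2(x)}\,\frac1{nh}\sum_iG^2(Z_i)+o_p(1)N_n.$$

Applying (A.7) with $g=G^2$ proves (5). $\square$

## Appendix B. Proof of Proposition 2

(a) The equality $\lambda_2=\mu_2$ was used only in passing from (A.5) to (A.6). In general, (A.6) gains $\lambda_2-\mu_2$ times the coefficient of $u^2$ in $P_h$. That coefficient is

$$-\tfrac12h^2m''(x)+\tfrac12h^4a_h''(x)-h^3b_h'(x).$$

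Since $a_h''(x)\to\mu_2m^{(4)}(x)/2$, it suffices to show that $b_h'(x)/h\to\gamma'(x)$.

Write $f(t+hw)=f(t)+h\varphi$ and $q_h=q_0+h\psi$, where

$$\varphi=w\int_0^1f'(t+shw)\,ds,\qquad\psi=\frac{w^3}{2}\int_0^1(1-s)^2m^{(3)}(t+shw)\,ds.$$

Because $q_0-a_h$ is even in $w$, the second equation in (A.2) becomes

$$\frac{b_h(t)}{h}=\frac{\int w\{f(t)\psi+\varphi\,(q_h-a_h)\}K(w)\,dw}{\int w^2f(t+hw)K(w)\,dw}.$$

By (C1), the right side and its first $t$-derivative are jointly continuous in $(t,h)$ up to $h=0$. At $h=0$ we have $\varphi=wf'(t)$ and $\psi=w^3m^{(3)}(t)/6$, so the right side equals $\gamma(t)$. This proves (a).

(b) Replacing $S_n(u)$ by $S$ in (A.8) changes $D_n$ by at most

$$O_p(1)\int\|S_n(u)-S\|\,\|\xi_n(u)\|\,L(du)=o_p\{h^2(nh)^{-1/2}\},$$

by the Cauchy–Schwarz inequality. The resulting expression is $h^2(nh)^{-1}\sum_iH_n(Z_i)$, where $H_n$ is nonrandom, vanishes outside $[-2A,2A]$, and satisfies $EH_n(Z_i)=0$. By Section A.1, $H_n$ converges uniformly to $m''(x)H/\{2f(x)\}$, where

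$$H(z)=\int\left\{1+\frac{u(z+u)}{\mu_2}\right\}\{(z+u)^2-\mu_2\}K(z+u)\,L(du).$$

The variables $(nh)^{-1/2}H_n(Z_i)$ are independent and tend to zero uniformly. Lindeberg's central limit theorem therefore gives

$$\frac{(nh)^{1/2}}{h^2}D_n\ \xrightarrow{d}\ N\left(0,\ \frac{m''(x)^2}{4f(x)}\int H^2(z)\,dz\right).$$

The limit is nondegenerate because, when $\lambda_2=\mu_2$,

$$\int z^2H(z)\,dz=\iint(w-u)^2\left(1+\frac{uw}{\mu_2}\right)(w^2-\mu_2)K(w)\,dw\,L(du)=\mu_2^2-\mu_4<0.$$

Thus $D_n/h^4\to0$ in probability if and only if $nh^5\to\infty$. The last assertion of (b) follows from (A.6). $\square$
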